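\documentclass[12pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\I}{{\rm I}}
\newcommand{\II}{{\rm II}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf The inertial corrected primal-dual proximal splitting can follow arbitrary dynamics on its solution set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterates of Nesterov's method and of FISTA converge even with critical momentum, and so do accelerated primal-dual trajectories with differentiable data. We show that point convergence fails for nonsmooth saddle-point problems. For any continuous vector field pointing into a ball, we construct a finite-dimensional semialgebraic convex-concave problem whose solution set contains that ball. On this problem, the Inertial Corrected Primal-Dual Proximal Splitting (IC-PDPS) with critical momentum follows the field forever, in logarithmic time and to a prescribed accuracy. One problem serves for all admissible step sizes, each with an open set of initial points, and the behavior persists in the accelerated regime where the primal function is strongly convex. In particular, the iterates can rotate forever on a problem in $\R^8\times\R^8$. Luo's continuous model of IC-PDPS has trajectories of the same kind. In contrast, every positive value of Valkonen's momentum relaxation parameter gives weak convergence on all problems with a saddle point in Hilbert spaces.
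\end{abstract}

\section{Introduction}
Consider the problem of minimizing $G(x)+F(Kx)$ in its saddle-point form
\begin{equation}\label{eq:minmax}
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=G(x)+\dual{Kx,y}-F^*(y).
\end{equation}
Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $K$ is linear and bounded, and $G,F^*$ are proper, convex and lower semicontinuous. We fix $\gamma\ge0$ such that
\[
G_0:=G-\frac\gamma2\nm{\cdot}^2
\]
is convex, and we use no strong convexity of $F^*$. Valkonen's IC-PDPS \cite{Valkonen} drives the Lagrangian gap of its last iterate to zero at the rate $O(1/N)$ if $\gamma=0$ and $O(1/N^2)$ if $\gamma>0$. This paper asks whether the iterate itself converges.

\subsection{Literature review}
The method of Chambolle and Pock \cite{CP} has convergent iterates, but its gap estimates concern ergodic averages. IC-PDPS combines it with momentum of Nesterov type \cite{Nesterov,FISTA} to move these estimates to the last iterate. The momentum rule contains a relaxation parameter in $[0,1)$, called $\epsilon$ in \cite[Lemma 3.5]{Valkonen} and $\kappa$ below. The critical value $\kappa=0$ turns the conditions of the rate analysis into equalities. Valkonen observes after that lemma that positive values work better in practice, although their asymptotic guarantees are the same. Luo \cite{Luo} took the critical rule, wrote the method as a semi-implicit Euler scheme, and derived its continuous model and a Lyapunov function.

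For minimization, Chambolle and Dossal \cite{CD} proved convergence of the iterates when the momentum is below the critical one. The critical case was settled in 2025 by Jang and Ryu \cite{JR} and by Bo\c t, Fadili and Nguyen \cite{BFN}; the latter result covers FISTA and hence allows a nonsmooth term. Primal-dual extensions followed. The closest is due to He and Fang \cite{HF}, who proved that, for continuously differentiable $G$ and $F^*$ in finite dimensions, all solutions of
\begin{equation}\label{eq:avd}
\left\{
\begin{aligned}
&x''+\tfrac3t x'+\partial G(x)+K^*\big(y+\tfrac t2y'\big)\ni0,\\
&y''+\tfrac3t y'+\partial F^*(y)-K\big(x+\tfrac t2x'\big)\ni0
\end{aligned}
\right.
\end{equation}
converge to a saddle point. They also treated a discretization with Lipschitz gradients. Up to a change of time, \eqref{eq:avd} is Luo's model for $\gamma=0$. Point convergence is further known for accelerated augmented Lagrangian methods with a differentiable objective \cite{HHXF}, and for an accelerated predictor-corrector splitting when the dual problem is strongly convex \cite{CSR}. These results do not cover \eqref{eq:minmax} with two nonsmooth functions, which is the setting IC-PDPS was designed for.

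On the negative side, Nesterov's flow can diverge when its damping is below the critical value \cite{Morteza,Nonconv}. For other methods of convex optimization, nonconvergent sequences were constructed in \cite{BP,BCP}. Our examples have critical damping and semialgebraic data, and they persist under changes of the initial point.

\subsection{Motivation}
Luo's model, recalled in \eqref{eq:ode}, carries a weight $\theta$ that grows to infinity. Suppose that $\gamma=0$ and that $G,F^*$ are positively homogeneous. With $\theta$ as time and $(X,Y)=\theta(x,y)$ as unknown, the model becomes
\begin{equation}\label{eq:magnetic}
\phi\ddot X+K^*\dot Y+\partial G(X)\ni0,\qquad
\psi\ddot Y-K\dot X+\partial F^*(Y)\ni0,
\end{equation}
where $\phi,\psi$ are constants. There is no friction, and the velocity correction singled out in \cite{Luo} acts like a magnetic field. This has two consequences.
\begin{itemize}
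\item {\it Slow drift.} Far from the origin the motion can follow the Hamiltonian flow of $G+F^*$. It may then escape sublinearly along a level set. The trajectory approaches the solution set while the potential energy in the Lyapunov function stays positive.
\item {\it Coupled momentum.} In a direction along which $F^*$ is constant, the conserved quantity is $\psi\dot Y-KX$. A bounded but slow oscillation of $KX$ therefore produces an oscillation of $y$, although $x=X/\theta$ tends to zero.
\end{itemize}
We use the first effect to run a prescribed flow and the second to display it in the iterates.

\subsection{Notation}
We write $u=(x,y)$ for the iterate and $z=(\zeta,\eta)$ for the auxiliary variable. The closed unit ball of $\R^d$ is $\B$. A vector of $\R^{3d+2}$ is split as $x=(x_\I,x_\II)\in\R^{2d+2}\times\R^d$, and $u_\I=(x_\I,y_\I)$, $u_\II=(x_\II,y_\II)$. For a diagonal matrix $P$ and $s>0$, put $s^P=\exp(P\ln s)$. Homogeneous always means positively homogeneous of degree one.

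A {\it $\delta$-orbit} of a field $V:\B\to\R^d$ is a Lipschitz curve $\xi:[0,\infty)\to\B$ with $\nm{\xi'-V(\xi)}\le\delta$ almost everywhere. If $V$ is Lipschitz, Gronwall's inequality shows that such a curve is within $O(\delta)$ of a true orbit on every time interval of a given length.

\subsection{Main contribution}
The method is stated in Section~\ref{sec:method}. Its step sizes are determined by positive numbers $\alpha,\Phi_0,\Psi$ with $\alpha\nm K\le1$. Its weights $\Theta_i$ grow like $i$ if $\gamma=0$ and like $i^2$ if $\gamma>0$.

\subsubsection{Arbitrary dynamics at critical momentum}
\begin{thm}\label{thm:main}
Let $V:\B\to\R^d$ be continuous with $\dual{V(\xi),\xi}<0$ for $\nm\xi=1$, and let $0<\delta<1/4$. There exist $\eps>0$ and convex, Lipschitz, homogeneous, semialgebraic functions $G_0,F^*:\R^{3d+2}\to[0,\infty)$ with the following properties. Take $K=I$ and $G=G_0+\frac\gamma2\nm\cdot^2$ with any $\gamma\ge0$.
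\begin{itemize}
\item[(i)] Every point with $x=0$, $y_\I=0$ and $\nm{y_\II}\le2$ is a saddle point of \eqref{eq:minmax}.
\item[(ii)] Let $\kappa=0$, $\alpha\in(0,1]$, $\Phi_0,\Psi>0$ and $\nm{\xi_*}<1$ be arbitrary. There are $S>0$ and a nonempty open set of initial points $u^0$, for each of which the iterates of IC-PDPS satisfy $x^i\to0$, $y^i_\I\to0$ and
\begin{equation}\label{eq:main}
\big\|y^i_\II-\xi\big(\eps\ln(\Theta_i/S)\big)\big\|\le\delta\qquad\text{whenever }\Theta_i\ge S,
\end{equation}
for some $\delta$-orbit $\xi$ of $V$ with $\nm{\xi(0)-\xi_*}\le\delta$. Moreover, $\liminf_i\Theta_iF^*(y^i)>0$.
\end{itemize}
\end{thm}

The Lagrangian gap at the saddle point $0$ is at least $F^*(y^i)$. So the last assertion shows that the rates $O(1/N)$ and $O(1/N^2)$ cannot be improved even on one fixed semialgebraic problem. For $\gamma=0$, the primal problem is to minimize the support function of one compact convex semialgebraic set over another.

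\begin{cor}\label{cor:div}
For every $\gamma\ge0$ there is a semialgebraic problem \eqref{eq:minmax} on $\R^8\times\R^8$ on which IC-PDPS with $\kappa=0$ and any admissible step sizes fails to converge for a nonempty open set of initial points.
\end{cor}
\begin{proof}
Take $d=2$, $V(\xi)=(1-4\nm\xi^2)\xi+(-\xi_2,\xi_1)$, $\delta=1/100$ and $\xi_*=(1/2,0)$. The radial component of $V$ is $3/16$ on the circle of radius $1/4$, so $\nm{\xi(t)}\ge1/4$ for all $t$. The polar angle of $\xi$ increases at a rate of at least $1-4\delta$. Since $\Theta_{i+1}/\Theta_i\to1$, the first coordinate of $y^i_\II$ has upper limit at least $1/4-\delta$ and lower limit at most $\delta-1/4$.
\end{proof}

Theorem~\ref{thm:ode} gives trajectories of the same kind for the continuous model. Thus differentiability cannot be removed from the convergence theorem of \cite{HF}.

\subsubsection{Convergence for relaxed momentum}
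\begin{thm}\label{thm:conv}
Suppose that \eqref{eq:minmax} has a saddle point and that $\alpha\nm K<1$. If $\kappa\in(0,1)$, then the iterates of IC-PDPS converge weakly to a saddle point. For $\kappa=0$ the same holds if $(K\widehat x,K^*\widehat y)$ takes the same value at all saddle points $(\widehat x,\widehat y)$, as it does when $G$ and $F^*$ are differentiable.
\end{thm}

Hence, for each $\gamma\ge0$, IC-PDPS converges on all problems with a saddle point if and only if $\kappa>0$. The proof of Theorem~\ref{thm:conv} adapts arguments from \cite{CD,JR,BFN,HF}; the new construction is that of Theorem~\ref{thm:main}.

\subsection{Organization}
Section~\ref{sec:method} recalls the method. Section~\ref{sec:constr} builds the problem and studies its limiting flow. Section~\ref{sec:disc} proves Theorem~\ref{thm:main}, Section~\ref{sec:ode} treats the continuous model, and Section~\ref{sec:conv} proves Theorem~\ref{thm:conv}. Remaining questions are collected in Section~\ref{sec:concl}, and two calculations are given in the appendices.

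\section{The Inertial Corrected Primal-Dual Proximal Splitting}\label{sec:method}
We use the integrated parameters of \cite[Section 4]{Luo}. Given $\alpha,\Phi_0,\Psi>0$ with $\alpha\nm K\le1$, and $\kappa\in[0,1)$, set
\begin{equation}\label{eq:para}
h_i=\alpha\sqrt{\Phi_i\Psi},\qquad \Phi_{i+1}=\Phi_i+2\gamma h_i,\qquad
\Theta_i=h_i+(1-\kappa)\sum_{j<i}h_j,
\end{equation}
together with $\lambda_i=h_i/\Theta_i$ and $\omega_i=h_i/h_{i+1}$. Then $\lambda_0=1$ and $(1-\lambda_{i+1})\Theta_{i+1}=(1-\kappa\lambda_i)\Theta_i$, which is the momentum rule in \cite[Eq.~(3.13)]{Valkonen}. Starting from $z^0=u^0$, IC-PDPS reads
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
&x^{i+1}=(1-\lambda_i)x^i+\lambda_i\zeta^{i+1},\qquad
y^{i+1}=(1-\lambda_{i+1})y^i+\lambda_{i+1}\eta^{i+1},\\
&\Phi_i(\zeta^{i+1}-\zeta^i)=-h_i\big(\gamma\zeta^{i+1}+p^{i+1}+K^*\eta^i\big),\\
&\Psi(\eta^{i+1}-\eta^i)=-h_{i+1}\big(q^{i+1}-K[\zeta^{i+1}+\omega_i(\zeta^{i+1}-\zeta^i)]\big),\\
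&p^{i+1}\in\partial G_0(x^{i+1}),\qquad q^{i+1}\in\partial F^*(y^{i+1}).
\end{aligned}
\right.
\end{equation}
Each iteration consists of a proximal step for $G$ followed by one for $F^*$, so the sequence is uniquely defined. For $\kappa=0$ this is the difference scheme of \cite[Section 4.2]{Luo}. Multiplying $\Phi_0$ and $\Psi$ by a common factor does not change the iterates.

From $h_{i+1}^2=h_i^2+2\gamma\alpha^2\Psi h_i$ we get $0\le h_{i+1}-h_i\le\gamma\alpha^2\Psi$, and the difference tends to $\gamma\alpha^2\Psi$. Consequently $\lambda_i\asymp1/(1+i)$ and
\begin{equation}\label{eq:growth}
h_i\le C(1+i),\qquad h_{i+1}\le Ch_i,\qquad h_i^2\le C\Theta_i,\qquad
1-\omega_i+\frac{\gamma}{h_i}\le\frac C{1+i}.
\end{equation}

\section{Construction of the Saddle-Point Problem}\label{sec:constr}
Fix $V$ and $\delta$ as in Theorem~\ref{thm:main}. By the Weierstrass theorem, after halving $\delta$, we may assume that $V$ is a polynomial.

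We first describe a Hamiltonian cell with a stable self-similar motion at every positive energy. We then couple $d+1$ cells weakly, so that their shares of the total energy move in a simplex according to $V$. Placing arbitrary dynamics on an attracting simplex is in the spirit of Smale's construction for competing species \cite{Smale}.

\subsection{A self-similar cell}
Let $\Omega_g=(0,\infty)\times(-\infty,0)$ and $\Omega_f=(0,\infty)^2$. On these sets define
\[
g(a,b)=\frac{4b^2}{15a},\qquad f(a,b)=\frac{a^4}{5b^3},
\]
and put $P={\rm diag}(2/5,1/5)$ and $Q=I-P$. Both functions are positive, convex and homogeneous, and
\begin{equation}\label{eq:inv}
g(s^Px)=g(x),\qquad f(s^Qy)=f(y)\qquad(s>0).
\end{equation}
In the variables $x=s^{-P}X$, $y=s^{-Q}Y$ and $t=\ln s$, the Hamiltonian system $dX/ds=\nabla f(Y)$, $dY/ds=-\nabla g(X)$ becomes
\begin{equation}\label{eq:cell}
x'=\nabla f(y)-Px,\qquad y'=-\nabla g(x)-Qy.
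\end{equation}
By \eqref{eq:inv}, the energy $e=g(x)+f(y)$ is conserved. For $\mu>0$, the map $\Sigma_\mu(x,y)=(\mu^Qx,\mu^Py)$ multiplies $g$ and $f$ by $\mu$ and sends solutions of \eqref{eq:cell} to solutions.

\begin{lem}\label{lem:cell}
The point $w^\circ=((2,-3),(1,1))$ is an equilibrium of \eqref{eq:cell} with $g=6/5$ and $f=1/5$. For the restriction of \eqref{eq:cell} to the hypersurface $\{e=7/5\}$, all eigenvalues of the linearization at $w^\circ$ have negative real part.
\end{lem}

The calculation is in Appendix~\ref{app:cell}. By Lyapunov's theorem, there are $\nu>0$ and a smooth function $W^\circ\asymp\nm{\cdot-w^\circ}^2$, defined near $w^\circ$ on that hypersurface, whose derivative along \eqref{eq:cell} is at most $-\nu W^\circ$. We extend it by $W^\circ\circ\Sigma_\mu=W^\circ$. The same differential inequality then holds near the whole curve of equilibria $\{\Sigma_\mu w^\circ:\mu>0\}$.

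\subsection{A convex coupling}
Now let $x=(x_0,\dots,x_d)\in\Omega_g^{d+1}$ and $y=(y_0,\dots,y_d)\in\Omega_f^{d+1}$, with $P$ and $Q$ acting on each cell. Choose a simplex in $\R^d$, with vertices $\mathbf a_0,\dots,\mathbf a_d$, whose interior $\mathcal S$ contains $\B$. There are unique polynomials $V_0,\dots,V_d$ such that
\[
\sum_jV_j=0,\qquad \sum_jV_j\mathbf a_j=V.
\]
Let $T(a,b)=(a/2)^4(-3/b)^3$ on $\Omega_g$. It satisfies $T\circ s^P=sT$, $T\circ\mu^Q=T$ and $T(2,-3)=1$. Taking logarithms shows that $(g,T)$ is a diffeomorphism from $\Omega_g$ onto $(0,\infty)^2$. Hence
\[
g_j=\tfrac76\,g(x_j),\qquad T_j=T(x_j)\qquad(0\le j\le d)
\]
are coordinates on $\Omega_g^{d+1}$. Define
\[
\sigma=\sum_jg_j,\qquad \beta=\sum_jg_j\mathbf a_j,\qquad N=\Big(\sum_jg_j^2\Big)^{1/2},\qquad
\pi=\Big(\frac\beta\sigma,\frac{T_1}{T_0},\dots,\frac{T_d}{T_0}\Big).
\]
Take a semialgebraic $C^2$ function $\chi$ with compact support in $\mathcal S\times(0,\infty)^d$ that equals $1$ near $\B\times\{(1,\dots,1)\}$. A product of piecewise polynomial cutoffs will do. Put
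\begin{equation}\label{eq:R}
R=-\chi(\pi)\,\sigma\sum_jV_j(\beta/\sigma)\frac{T_j}{T_0}.
\end{equation}
The functions $\sigma,\beta,N,R$ are $C^2$, semialgebraic, homogeneous and invariant under $s^P$.

\begin{lem}\label{lem:convex}
For large $M$, the function $U=MN+R$ is nonnegative and convex on $\Omega_g^{d+1}$.
\end{lem}
\begin{proof}
Nonnegativity follows from $|R|\le C\sigma$. For a direction $k=(k_0,\dots,k_d)$, put $l_j=\dual{\nabla g_j,k}$. Then
\[
\dual{\nabla^2N\,k,k}=\frac1N\sum_jg_j\dual{\nabla^2g_j\,k,k}
+\frac1N\Big[\sum_jl_j^2-\frac1{N^2}\Big(\sum_jg_jl_j\Big)^2\Big].
\]
Both terms are nonnegative. The first vanishes only if $k_j=c_jx_j$ for some scalars $c_j$. In that case $l_j=c_jg_j$, and the second vanishes only if all $c_j$ agree. Thus the kernel of $\nabla^2N(x)$ is $\R x$. By homogeneity, $\nabla^2R(x)x=0$ as well. It follows that, for large $M$, we have $\nabla^2U\ge0$ on the compact set
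\[
\{\sigma=T_0=1,\ \pi\in{\rm supp}\,\chi\}.
\]
Every $x$ with $\pi(x)\in{\rm supp}\,\chi$ is sent into this set by a linear map $\mu^Qs^P$, and such a map multiplies $U$ by $\mu$. Near all other points, $U=MN$.
\end{proof}

Fix such an $M$. For $\eps>0$ with $3\eps\max_j\nm{\mathbf a_j}\le1$, to be chosen in Lemma~\ref{lem:trap}, let
\[
\mathbf g(x)=\sum_jg(x_j)+\eps U(x),\qquad \mathbf f(y)=\sum_jf(y_j).
\]

\subsection{The limiting flow}
Write $w=(x,y)\in\Omega:=\Omega_g^{d+1}\times\Omega_f^{d+1}$ and $\beta(w)=\beta(x)$. For $c\in\R^d$ define
\begin{equation}\label{eq:field}
H_c(w)=\mathbf g(x)+\mathbf f(y)+\frac\eps2\nm{c+\beta(x)}^2,\qquad
\mathcal V_c=\big(\nabla_yH_c-Px,\ -\nabla_xH_c-Qy\big).
\end{equation}
The field $\mathcal V_c$ is $C^1$. It conserves $H_c$, because $H_c$ is invariant under $(s^P,s^Q)$. Set
\[
e_j=g(x_j)+f(y_j),\qquad E=\sum_je_j,\qquad \Xi=\frac1E\sum_je_j\mathbf a_j,\qquad W=\sum_jW^\circ(x_j,y_j),
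\]
and, within the domain of $W$, let
\[
\mathcal T_r=\{w:\ |E-1|\le r,\ \nm\Xi\le1,\ W\le r^2\}.
\]
The numbers $e_j/E$ are the barycentric coordinates of $\Xi$, so they are bounded away from zero on $\mathcal T_r$. Therefore, for small $r$, the set $\mathcal T_r$ is compact and lies within distance $Cr$ of $\mathcal T_0$. On $\mathcal T_0$ each cell is at an equilibrium $\Sigma_\mu w^\circ$, and hence
\begin{equation}\label{eq:T0}
g_j=e_j,\qquad T_j=1,\qquad \sigma=1,\qquad \beta=\Xi,\qquad \nabla f(y_j)=Px_j .
\end{equation}
Given $\nm{\xi_*}<1$, we denote by $w_*$ the unique point of $\mathcal T_0$ with $\Xi(w_*)=\xi_*$. It is an interior point of $\mathcal T_r$ for $r>0$.

\begin{lem}\label{lem:trap}
One can choose $r,\eps>0$ such that $\mathcal T:=\mathcal T_r$ is compact,
\begin{equation}\label{eq:choice}
\eps\big(1+\max_\B\nm V\big)\le\delta/10,\qquad \nm{\beta-\Xi}\le\delta/4\ \text{ on }\mathcal T,
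\end{equation}
and for every $\nm{\xi_*}<1$ there is $\iota>0$ with the following property. If $\nm c\le\delta/4$ and a Lipschitz curve $w:[0,t_*]\to\Omega$ satisfies
\[
\nm{w(0)-w_*}\le\iota,\qquad \nm{w'(t)-\mathcal V_c(w(t))}\le\iota\exp(-t/20)\quad\text{a.e.},
\]
then $w$ stays in $\mathcal T$ and $\nm{(\Xi\circ w)'-\eps V(\Xi\circ w)}\le\eps\delta$ almost everywhere. The number $\iota$ does not depend on $t_*$.
\end{lem}
\begin{proof}
The field $\mathcal V_c$ is the sum of the uncoupled fields \eqref{eq:cell} and of $-\eps(0,\nabla U_c)$, where $U_c=U+\frac12\nm{c+\beta}^2$. So the derivative of $e_j$ along $\mathcal V_c$ is
\[
-\eps\dual{\nabla f(y_j),\nabla_{x_j}U_c}.
\]
In the coordinates $(g_l,T_l)$, the operator $\dual{Px_j,\nabla_{x_j}}$ is $T_j\,\partial/\partial T_j$. It annihilates $N$ and $\beta$. By \eqref{eq:R}, \eqref{eq:T0} and $\sum_lV_l=0$, it maps $R$ to $-V_j(\Xi)$ on $\mathcal T_0$, for every $0\le j\le d$. Hence, on $\mathcal T_0$, the derivative of $e_j$ is $\eps V_j(\Xi)$ and that of $\Xi$ is $\eps V(\Xi)$.

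The function $\eps^{-1}D\Xi\,\mathcal V_c$ is $C^1$ and independent of $\eps$. We conclude that, on $\mathcal T_r$,
\[
\begin{aligned}
&\nm{D\Xi\,\mathcal V_c-\eps V(\Xi)}\le C\eps r,&&\quad \nm{\beta-\Xi}\le Cr,\\
&DW\,\mathcal V_c\le-\nu W+C\eps,&&\quad |H_c-E|\le C\eps,
\end{aligned}
\]
with $C$ independent of small $r$ and $\eps$ and of $\nm c\le\delta/4$. Let $\mu_0=\min_{\nm\xi=1}(-\dual{V(\xi),\xi})>0$. Choose first $r$ with $4Cr\le\min\{\delta,\mu_0\}$, and then $\eps$ satisfying \eqref{eq:choice} and $4C\eps\le\min\{r,\nu r^2\}$.

For small $\iota$, the curve starts in the interior of $\mathcal T$, with $W\le r^2/2$. As long as it stays in $\mathcal T$, the following hold, again for small $\iota$.
\begin{itemize}
\item The total change of $H_c$ is $O(\iota)$, so $|E-1|\le2C\eps+O(\iota)<r$.
\item We have $W'\le-\nu W+\nu r^2/2$, so $W\le r^2/2$.
\item We have $\nm{\Xi'-\eps V(\Xi)}\le\frac\eps2\min\{\delta,\mu_0\}$. Thus $\nm\Xi$ decreases whenever it is close to $1$, and it cannot reach $1$.
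\end{itemize}
The curve therefore never reaches the boundary of $\mathcal T$.
\end{proof}

From now on $r$ and $\eps$ are fixed, and $\mathcal N\subset\Omega$ is a compact neighborhood of $\mathcal T$.

\subsection{The objective functions}
For $x,y\in\R^{3d+2}$, let
\[
\widetilde G(x)=\mathbf g(x_\I)+2\nm{x_\II-\eps\beta(x_\I)},\qquad \widetilde F(y)=\mathbf f(y_\I),
\]
with the value $+\infty$ if $x_\I\notin\Omega_g^{d+1}$ or $y_\I\notin\Omega_f^{d+1}$, respectively. On its domain,
\[
\widetilde G(x)=\max_{\nm\vartheta\le2}\Big\{\dual{\vartheta,x_\II}+\eps U(x_\I)+\sum_j\big(\tfrac67-\eps\dual{\vartheta,\mathbf a_j}\big)g_j(x_\I)\Big\}.
\]
The coefficients of the $g_j$ are positive. So $\widetilde G$ is convex and $\widetilde G(x)\ge2\nm{x_\II}$. Our objectives are the Lipschitz envelopes
\begin{equation}\label{eq:obj}
G_0(x)=\inf_{x'}\big\{\widetilde G(x')+3\nm{x-x'}\big\},\qquad
F^*(y)=\inf_{y'}\big\{\widetilde F(y')+3\nm{y-y'}\big\}.
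\end{equation}
They are nonnegative, convex, homogeneous and $3$-Lipschitz, and they are semialgebraic by the Tarski--Seidenberg theorem. Moreover, $G_0(0)=F^*(0)=0$, $G_0(x)\ge2\nm{x_\II}$, and $F^*$ does not depend on $y_\II$. For $\nm a\le2$ this gives $(0,-a)\in\partial G(0)$ and $0\in\partial F^*(0,a)$, which proves Theorem~\ref{thm:main}(i).

Define the rescaling
\[
\Pi_s(X,Y)=(s^{-P}X_\I,\ s^{-Q}Y_\I).
\]
Suppose that $(\bar x,\bar y)=\Pi_s(X,Y)\in\mathcal N$. By the scale invariance of $\mathbf g,\beta,\mathbf f$, the subgradients $p$ of $\widetilde G$ at $X$ and $q$ of $\widetilde F$ at $Y$ are described by
\begin{equation}\label{eq:subgrad}
\begin{aligned}
&s^Pp_\I=\nabla\mathbf g(\bar x)-\eps D\beta(\bar x)^\top p_\II,&&\quad p_\II\in2\,\partial\nm\cdot\big(X_\II-\eps\beta(X_\I)\big),\\
&s^Qq_\I=\nabla\mathbf f(\bar y),&&\quad q_\II=0.
\end{aligned}
\end{equation}
For large $s$ these vectors have norm less than $3$, and the same is true at nearby points. A convex function agrees with its envelope \eqref{eq:obj} wherever it has such a subgradient. Hence, for all large $s$, \eqref{eq:subgrad} also describes $\partial G_0(X)$ and $\partial F^*(Y)$.

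\section{Long-Time Behavior of IC-PDPS}\label{sec:disc}
This section proves Theorem~\ref{thm:main}(ii). Thus $K=I$ and $\kappa=0$. After multiplying $\Phi_0$ and $\Psi$ by a common factor, we may assume that $\Psi=\eps$.

\subsection{Fast and slow variables}
With $\Theta_{-1}=0$, put $X^i=\Theta_{i-1}x^i$, $Y^i=\Theta_iy^i$ and $v^i=h_i\zeta^i$. Then \eqref{eq:alg} becomes
\begin{align}
X^{i+1}&=X^i+\omega_iv^{i+1},\qquad Y^{i+1}=Y^i+h_{i+1}\eta^{i+1},\label{eq:XY}\\
\varpi_iv^{i+1}&=v^i-\alpha^2\eps(\eta^i+p^{i+1}),\label{eq:v}\\
\eps\eta^{i+1}&=\eps\eta^i+(1+\omega_i)v^{i+1}-v^i-h_{i+1}q^{i+1},\label{eq:eta}
\end{align}
where $\varpi_i=\omega_i+\gamma\alpha^2\eps/h_{i+1}=1+O(1/(1+i))$. By homogeneity, $p^{i+1}\in\partial G_0(X^{i+1})$ and $q^{i+1}\in\partial F^*(Y^{i+1})$. At every step, $\nm{p^{i+1}},\nm{q^{i+1}}\le3$ and $q^{i+1}_\II=0$.

\begin{lem}\label{lem:filter}
There are $\nu_0\in(0,1)$ and $C$, independent of $u^0$, such that for each block ${\rm J}\in\{\I,\II\}$,
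\[
\nm{v^i_{\rm J}}+\nm{\eta^i_{\rm J}}\le C\nu_0^i\nm{u^0_{\rm J}}+C\sum_{j=1}^i\nu_0^{i-j}\big(1+h_j\nm{q^j_{\rm J}}\big).
\]
\end{lem}
\begin{proof}
In each coordinate, \eqref{eq:v}--\eqref{eq:eta} is a linear recursion for $(v^i,\eps\eta^i)$, with forcing of size $O(1+h_{i+1}\nm{q^{i+1}_{\rm J}})$. Its matrices converge to
\[
\begin{pmatrix}1&-\alpha^2\\1&1-2\alpha^2\end{pmatrix},
\]
whose eigenvalues have modulus $\sqrt{1-\alpha^2}<1$. In a suitable norm, all but finitely many of these matrices are contractions with a common factor $\nu_0<1$.
\end{proof}

The slow variables are discrete analogues of the guiding center of a charged particle \cite{Northrop}:
\begin{equation}\label{eq:center}
\widehat X^i=X^i+v^i-\eps\eta^i,\qquad
\widehat Y^i=Y^i-h_i\eta^i+\Phi_i\zeta^i-\gamma X^i.
\end{equation}
Note that $\Phi_i\zeta^i=h_iv^i/(\alpha^2\eps)$. By \eqref{eq:para} and \eqref{eq:alg},
\[
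\Phi_{i+1}\zeta^{i+1}-\Phi_i\zeta^i=\gamma(X^{i+1}-X^i)-h_i(p^{i+1}+\eta^i).
\]
Together with \eqref{eq:XY} and \eqref{eq:eta}, this gives the exact identities
\begin{equation}\label{eq:drift}
\widehat X^{i+1}-\widehat X^i=h_{i+1}q^{i+1},\qquad \widehat Y^{i+1}-\widehat Y^i=-h_ip^{i+1}.
\end{equation}
In particular, $\widehat X^i_\II$ is constant. With $c=-\widehat X^0_\II/\eps$, we obtain
\begin{equation}\label{eq:momentum}
\eta^i_\II=c+(X^i_\II+v^i_\II)/\eps.
\end{equation}

\subsection{Initial points and the initial layer}
For a large number $S$, let
\[
s_i=S+\Theta_i,\qquad w^i=\Pi_{s_i}(\widehat X^i,\widehat Y^i),\qquad
\ell=\lceil S^{1/20}\rceil,\qquad \rho_i=s_i^{-1/20}.
\]
We have $\widehat X^0=h_0x^0-\eps y^0$ and $\widehat Y^0=\Phi_0x^0$. So $u^0_\I\mapsto w^0$ is a linear bijection, while $c$ depends linearly on $u^0_\II$. Therefore
\[
\mathcal O_S=\big\{u^0:\ \nm{w^0-w_*}<1/S,\ \ \nm{u^0_\II}<1,\ \ \nm c<\delta/4\big\}
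\]
is open and nonempty. We show that it has the required property when $S$ is large. Below, constants are independent of $S$, of $u^0\in\mathcal O_S$ and of all indices. The symbol $o(1)$ refers to $S\to\infty$, with the same uniformity.

We have $\nm{u^0}\le CS$. For $i\ge\ell$, \eqref{eq:growth} gives $s_i\le Ci^{20}$, and hence
\begin{equation}\label{eq:small}
|1-\omega_i|+|1-\varpi_i|\le C\rho_i,\qquad h_{i+1}\le Cs_i^{1/2},\qquad \ell\le2s_i^{1/20}.
\end{equation}
For $i\le2\ell$ we have $\Theta_i\le CS^{1/10}$. By \eqref{eq:drift}, the slow variables move by at most $6\Theta_i$ up to that time. Since $\Pi_s$ has norm $s^{-1/5}$ for $s\ge1$,
\begin{equation}\label{eq:layer}
\nm{w^i-w_*}\le CS^{-1/10}\qquad(0\le i\le2\ell).
\end{equation}
Thus the following statement holds for $k=2\ell$:
\begin{equation}\label{eq:hyp}
w^i\in\mathcal T\qquad\text{for all }0\le i\le k.
\end{equation}
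We assume \eqref{eq:hyp} for some $k\ge2\ell$ and will derive it for $k+1$.

\begin{lem}\label{lem:close}
Under \eqref{eq:hyp}, for $\ell\le i\le k$,
\[
\nm{\Pi_{s_i}(X^i,Y^i)-w^i}+\nm{\Pi_{s_i}(X^{i+1},Y^{i+1})-w^i}\le C\rho_i.
\]
\end{lem}
\begin{proof}
We prove this by induction on $i$, together with $h_{i+1}\nm{q^{i+1}}\le1$. Suppose that $h_j\nm{q^j}\le1$ for $\ell<j\le i$, which is vacuous if $i=\ell$. For $j\le\ell$ we have $h_j\nm{q^j}\le C\ell$, and $\nu_0^\ell S\le C$. Lemma~\ref{lem:filter} and then \eqref{eq:v} give
\[
\nm{v^i}+\nm{\eta^i}+\nm{v^{i+1}}\le C\ell.
\]
So $X^i$ and $X^{i+1}$ are within $C\ell\le C\rho_is_i^{1/5}$ of $\widehat X^i$. In particular, $\nm{X^i_\I}\le Cs_i^{2/5}$.

Consider the point
\[
\widetilde Y:=Y^{i+1}+\eps^{-1}h_{i+1}^2q^{i+1}
=Y^i+h_{i+1}\big(\eta^i+\eps^{-1}[(1+\omega_i)v^{i+1}-v^i]\big).
\]
By \eqref{eq:center} and \eqref{eq:small}, both $Y^i_\I$ and $\widetilde Y_\I$ are within $C\ell s_i^{1/2}\le C\rho_is_i^{3/5}$ of $\widehat Y^i_\I$. Hence $\Pi_{s_i}(X^i,\widetilde Y)\in\mathcal N$ for large $S$, and \eqref{eq:subgrad} yields $\nm{\nabla F^*(\widetilde Y)}\le Cs_i^{-3/5}$. Monotonicity of $\partial F^*$, applied at $\widetilde Y$ and $Y^{i+1}$, gives
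\[
\big\langle\nabla F^*(\widetilde Y)-q^{i+1},q^{i+1}\big\rangle\ge0.
\]
It follows that $h_{i+1}\nm{q^{i+1}}\le Cs_i^{-1/10}\le1$. Finally, $\nm{Y^{i+1}-\widetilde Y}\le Cs_i^{1/2}$, which completes the estimate and the induction.
\end{proof}

\subsection{Identification of the nonsmooth manifold}
By Lemma~\ref{lem:close} and scale invariance, the values $\beta^i:=\beta(X^i_\I)$ are defined for $\ell\le i\le k+1$, and
\begin{equation}\label{eq:beta}
\beta^i=\beta(w^i)+O(\rho_i),\qquad \beta^{i+1}=\beta(w^i)+O(\rho_i)\qquad(\ell\le i\le k).
\end{equation}
We show next that the iterates land on the manifold $X_\II=\eps\beta(X_\I)$ and remain there.

\begin{lem}\label{lem:lock}
Under \eqref{eq:hyp}, for $2\ell\le i\le k$,
\[
\eta^i_\II=c+\beta(w^i)+O(\rho_i),\qquad p^{i+1}_\II=-c-\beta(w^i)+O(\rho_i).
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:filter} bounds $v^i_\II$ and $\eta^i_\II$ by a constant, and then \eqref{eq:momentum} bounds $X^i_\II$. Thus $n^i:=X^i_\II/\eps-\beta^i$ is bounded. Let $\ell<i\le k$. From \eqref{eq:XY}, \eqref{eq:small} and \eqref{eq:beta},
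\[
v^{i+1}_\II/\eps=n^{i+1}-n^i+O(\rho_i),\qquad v^i_\II/\eps=n^i-n^{i-1}+O(\rho_i).
\]
So \eqref{eq:momentum} reads
\begin{equation}\label{eq:etaII}
\eta^i_\II=c+\beta(w^i)+2n^i-n^{i-1}+O(\rho_i).
\end{equation}
Substitute these relations in \eqref{eq:v} and put $m=\alpha^{-2}-1\ge0$. The result is
\begin{equation}\label{eq:normal}
m(n^{i+1}-2n^i+n^{i-1})+n^{i+1}+p^{i+1}_\II=-c-\beta(w^i)+O(\rho_i),
\end{equation}
where $p^{i+1}_\II\in2\,\partial\nm\cdot(n^{i+1})$ by \eqref{eq:subgrad}. By \eqref{eq:choice}, the right-hand side has norm at most $1+\delta/2+o(1)\le3/2$.

For $\ell<i<2\ell$, \eqref{eq:layer} shows that the right-hand side equals $-c-\xi_*+o(1)$. The quantity
\[
J_i=\frac m2\nm{n^i-n^{i-1}}^2+\frac12\nm{n^i}^2+2\nm{n^i}+\dual{c+\xi_*,n^i}
\]
is nonnegative and bounded. Taking the inner product of \eqref{eq:normal} with $n^{i+1}-n^i$ and using convexity, we get
\[
J_{i+1}+\tfrac12\nm{n^{i+1}-n^i}^2\le J_i+o(1).
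\]
Hence $\sum_{\ell<i<2\ell}\nm{n^{i+1}-n^i}^2=o(\ell)$. Some three consecutive terms of this sum are therefore $o(1)$. By \eqref{eq:normal}, there are two consecutive indices $i<2\ell$ at which $\nm{n^{i+1}+p^{i+1}_\II}<2$. This forces $n^{i+1}=0$, since otherwise the norm equals $\nm{n^{i+1}}+2$.

Whenever $n^{i-1}=n^i=0$, \eqref{eq:normal} gives $\nm{(m+1)n^{i+1}+p^{i+1}_\II}\le3/2$, so again $n^{i+1}=0$. Thus $n^i=0$ for $2\ell-1\le i\le k+1$. The claims follow from \eqref{eq:etaII} and \eqref{eq:normal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Let $2\ell\le i\le k$. Lemmas~\ref{lem:close} and~\ref{lem:lock}, combined with \eqref{eq:subgrad}, give
\[
s_i^Qq^{i+1}_\I=\nabla_yH_c(w^i)+O(\rho_i),\qquad s_i^Pp^{i+1}_\I=\nabla_xH_c(w^i)+O(\rho_i).
\]
Put $t_i=\ln(s_i/s_{2\ell})$ and $\Delta_i=t_{i+1}-t_i$. By \eqref{eq:small}, we have $\Delta_i\le Cs_i^{-1/2}$, and both $h_i/s_i$ and $h_{i+1}/s_i$ equal $\Delta_i(1+O(\rho_i))$. Since $P+Q=I$, rescaling \eqref{eq:drift} yields
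\[
w^{i+1}=w^i+\Delta_i\big(\mathcal V_c(w^i)+O(\rho_i)\big).
\]
Let $w(t)$ be the piecewise linear curve on $[0,t_{k+1}]$ with $w(t_i)=w^i$. For large $S$ it lies in $\mathcal N$, and
\[
\nm{w'(t)-\mathcal V_c(w(t))}\le CS^{-1/20}\exp(-t/20)\quad\text{a.e.}
\]
By \eqref{eq:layer}, Lemma~\ref{lem:trap} applies once $S$ exceeds a threshold independent of $k$. It gives $w^{k+1}\in\mathcal T$. So \eqref{eq:hyp} holds for all $k$, and
\[
\xi(t):=\Xi(w(t/\eps))
\]
is a $\delta$-orbit with $\xi(0)=\xi_*+o(1)$.

Lemma~\ref{lem:close} now gives $\nm{X^i_\I}\le Cs_i^{2/5}$ and $\nm{Y^i_\I}\le Cs_i^{4/5}$ for $i\ge\ell$, and $X^i_\II$ is bounded. Hence $x^i\to0$ and $y^i_\I\to0$. For the same indices,
\[
\Theta_iF^*(y^i)=F^*(Y^i)=\mathbf f(s_i^{-Q}Y^i_\I)\ge\min_{\mathcal N}\mathbf f>0.
\]

It remains to prove \eqref{eq:main}. By Lemma~\ref{lem:lock} and \eqref{eq:choice},
\[
\nm{\eta^j_\II-\xi(\eps t_j)}\le\delta/2+o(1)\qquad(j\ge2\ell),
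\]
and the curve $t\mapsto\xi(\eps t)$ is $(\delta/10)$-Lipschitz. Let $\Theta_i\ge S$. From \eqref{eq:XY} we have $y^i=\Theta_i^{-1}\sum_{j\le i}h_j\eta^j$. In the second block of this average, the terms with $j<2\ell$ are bounded and have total weight $o(1)$. For the other terms, $0\le t_i-t_j\le\ln(\Theta_i/\Theta_j)$, and
\[
\frac1{\Theta_i}\sum_{j\le i}h_j\ln\frac{\Theta_i}{\Theta_j}\le\int_0^1\ln\frac1a\,da=1.
\]
Therefore $\nm{y^i_\II-\xi(\eps t_i)}\le\delta/2+\delta/10+o(1)$. Finally, $|t_i-\ln(\Theta_i/S)|\le1$, so the left-hand side of \eqref{eq:main} is at most $7\delta/10+o(1)$. This completes the proof.\qed

\begin{rem}
The exponents were chosen so that those of $P$ lie in $(0,1/2)$. For $\gamma>0$, the estimate on the distance from $Y^i$ to its guiding center carries the factor $h_i$, which is of order $\Theta_i^{1/2}$. This must be small compared with every scale in $s^Q$.
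\end{rem}

\section{The Continuous Model}\label{sec:ode}
With subdifferentials in place of gradients, the model of \cite[Section 4]{Luo} is
\begin{equation}\label{eq:ode}
\left\{
\begin{aligned}
&x'=\zeta-x,&&\quad \phi\zeta'\in-\theta\big[\gamma\zeta+\partial G_0(x)+K^*\eta\big],\\
&y'=\eta-y,&&\quad \psi\eta'\in-\theta\big[\partial F^*(y)-K\zeta\big],
\end{aligned}
\right.
\end{equation}
where $\theta'=\theta$, $\phi'=2\gamma\theta$ and $\psi$ is constant. For $\gamma=0$ and $\phi=\psi=1$, taking $2\sqrt\theta$ as time gives \eqref{eq:avd}. The continuous system lacks the dissipation used in Lemmas~\ref{lem:filter} and~\ref{lem:lock}. We therefore start on the nonsmooth manifold and use conservation of energy.

\begin{thm}\label{thm:ode}
Consider the problem of Theorem~\ref{thm:main} with any $\gamma\ge0$. For all $\phi(0),\psi,\theta(0)>0$ and $\nm{\xi_*}<1$, there are $S>0$ and a $C^1$ solution $(x,y,\zeta,\eta)$ of \eqref{eq:ode} on $[0,\infty)$ such that $x(t)\to0$, $y_\I(t)\to0$ and
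\[
\big\|y_\II(t)-\xi\big(\eps\ln(\theta(t)/S)\big)\big\|\le\delta\qquad\text{whenever }\theta(t)\ge S,
\]
for some $\delta$-orbit $\xi$ of $V$ with $\nm{\xi(0)-\xi_*}\le\delta$.
\end{thm}
\begin{proof}
Multiplying $\phi,\psi,\theta$ by a common factor, assume that $\psi=\eps$. Let dots denote derivatives in $\theta$, and put $(X,Y)=\theta(x,y)$. Then $\dot\phi=2\gamma$ and \eqref{eq:ode} becomes
\begin{equation}\label{eq:odetheta}
\dot X=\zeta,\qquad \dot Y=\eta,\qquad \phi\dot\zeta=-(\gamma\zeta+p+\eta),\qquad \eps\dot\eta=\zeta-q,
\end{equation}
with $p\in\partial G_0(X)$ and $q\in\partial F^*(Y)$. Writing $B=D\beta(X_\I)$, we look for a solution of the form
\[
\begin{gathered}
X_\II=\eps\beta(X_\I),\qquad \zeta_\II=\eps B\zeta_\I,\qquad \eta_\II=\beta(X_\I),\\
p=\big(\nabla\mathbf g(X_\I)-\eps B^\top\vartheta,\ \vartheta\big),\qquad q=\big(\nabla\mathbf f(Y_\I),\ 0\big).
\end{gathered}
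\]
The equations for $X_\II$ and $\eta_\II$ hold automatically. Given the equation for $\zeta_\I$, the one for $\zeta_\II$ is equivalent to
\begin{equation}\label{eq:mult}
(I+\eps^2BB^\top)\vartheta=-\beta(X_\I)+\eps B\big(\nabla\mathbf g(X_\I)+\eta_\I\big)-\eps\phi\,D^2\beta(X_\I)[\zeta_\I,\zeta_\I].
\end{equation}
Define $\vartheta$ by \eqref{eq:mult}. The first block of \eqref{eq:odetheta} is then a closed system with a locally Lipschitz right-hand side. Put $s=S+\theta$ and start from $\Pi_s(X,Y)=w_*$, $\zeta_\I=\eta_\I=0$ and $y_\II=\xi_*$.

Since $\dual{p,\zeta}=\dual{\nabla\mathbf g(X_\I),\zeta_\I}$, the energy
\[
\mathbf g(X_\I)+\mathbf f(Y_\I)+\frac\phi2\nm\zeta^2+\frac\eps2\nm\eta^2
\]
is constant. Its initial value does not depend on $S$, so $\phi\nm\zeta^2+\nm\eta^2\le C$. The variables $\widehat X=X-\eps\eta$ and $\widehat Y=Y+\phi\zeta-\gamma X$ have derivatives $q$ and $-p$. Let $w=\Pi_s(\widehat X,\widehat Y)$.

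As long as $\Pi_s(X,Y)\in\mathcal N$, we have $\nm B+\nm{\nabla\mathbf g(X_\I)}\le Cs^{-1/5}$ and $\nm{D^2\beta(X_\I)}\le Cs^{-2/5}$. Using also $\phi\le Cs$, we find for large $S$ that
\[
w=\Pi_s(X,Y)+O(s^{-1/10}),\qquad \vartheta=-\beta(X_\I)+O(s^{-1/5}),\qquad
\frac{dw}{d\ln s}=\mathcal V_0(w)+O(s^{-1/10}).
\]
By Lemma~\ref{lem:trap}, $w$ stays in $\mathcal T$. Thus $\Pi_s(X,Y)$ never reaches the boundary of $\mathcal N$, and the solution is global. Moreover $\nm\vartheta<2$, so $p$ and $q$ are subgradients by \eqref{eq:subgrad}.

As before, $X=O(s^{2/5})$ and $Y_\I=O(s^{4/5})$, whence $x\to0$ and $y_\I\to0$. Finally, $\nm{\eta_\II-\Xi(w)}\le\delta/4+o(1)$ and
\[
\theta y_\II=\theta(0)\xi_*+\int_{\theta(0)}^\theta\eta_\II .
\]
The last paragraph of the proof of Theorem~\ref{thm:main}(ii) applies with this integral in place of the sum.
\end{proof}

\section{Convergence for Relaxed Momentum}\label{sec:conv}
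We return to a general problem \eqref{eq:minmax} in Hilbert spaces, with $\alpha\nm K<1$ and $\kappa\in[0,1)$.

\subsection{Lyapunov analysis}
For a saddle point $\widehat u=(\widehat x,\widehat y)$, define the nonnegative convex functions
\[
\begin{aligned}
\mathcal G(x)&=G_0(x)-G_0(\widehat x)+\dual{\gamma\widehat x+K^*\widehat y,x-\widehat x},\\
\mathcal F(y)&=F^*(y)-F^*(\widehat y)-\dual{K\widehat x,y-\widehat y},
\end{aligned}
\]
and the quadratic forms
\begin{equation}\label{eq:Q}
\mathcal Q_i(z)=\frac{\Phi_i}2\nm\zeta^2-h_i\dual{K\zeta,\eta}+\frac\Psi2\nm\eta^2
\ge\frac{1-\alpha\nm K}2\big(\Phi_i\nm\zeta^2+\Psi\nm\eta^2\big).
\end{equation}
For $i\ge1$ let
\[
\begin{aligned}
\mathcal E_i&=\Theta_{i-1}\mathcal G(x^i)+\Theta_i\mathcal F(y^i)+\mathcal Q_i(z^i-\widehat u),\\
\mathcal D^G_i&=G_0(\widehat x)-G_0(x^i)-\dual{p^i,\widehat x-x^i}\ge0,\\
\mathcal D^F_i&=F^*(\widehat y)-F^*(y^i)-\dual{q^i,\widehat y-y^i}\ge0.
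\end{aligned}
\]
The next inequality is the testing and gap unrolling estimate of \cite{Valkonen}, with its nonnegative remainders retained. A proof is given in Appendix~\ref{app:lyap}.

\begin{lem}\label{lem:lyap}
For $i\ge1$,
\[
\mathcal E_{i+1}+\kappa\big(h_{i-1}\mathcal G(x^i)+h_i\mathcal F(y^i)\big)+h_i\mathcal D^G_{i+1}+h_{i+1}\mathcal D^F_{i+1}+\mathcal Q_i(z^{i+1}-z^i)\le\mathcal E_i.
\]
\end{lem}

We also use an elementary averaging fact. Suppose that real sequences satisfy
\[
a_i=(1-\lambda_i)a_{i-1}+\lambda_i(b_i+c_i),\qquad \sum_i\lambda_i|c_i|<\infty.
\]
Since $\lambda_i\in(0,1]$ and $\sum_i\lambda_i=\infty$, unrolling the recursion from a large index gives
\begin{equation}\label{eq:avg}
\liminf b_i\le\liminf a_i\le\limsup a_i\le\limsup b_i .
\end{equation}
The same holds with $\lambda_{i-1}$ in place of $\lambda_i$.

\subsection{Proof of Theorem~\ref{thm:conv}}
By Lemma~\ref{lem:lyap}, $\mathcal E_i$ converges for every saddle point. By \eqref{eq:Q}, the sequence $z^i$ is bounded, and hence so is its average $u^i$. If $\gamma>0$, then $\Phi_i\to\infty$, so $\zeta^i$ and $x^i$ converge strongly to $\widehat x$. In all cases, $\mathcal G(x^i)$, $\mathcal F(y^i)$, $\mathcal D^G_i$, $\mathcal D^F_i$ and $\mathcal Q_i(z^{i+1}-z^i)$ tend to zero. As $\Phi_i/h_i$ is a constant multiple of $\sqrt{\Phi_i}$, the scheme \eqref{eq:alg} implies
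\[
p^{i+1}+\gamma\widehat x+K^*\eta^i\to0,\qquad q^i-K\zeta^i\to0.
\]

\noindent{\bf Cluster points.} For fixed $x\in{\rm dom}\,G$ we have $G_0(x)\ge G_0(\widehat x)+\dual{p^{i+1},x-\widehat x}-\mathcal D^G_{i+1}$. Therefore
\[
\liminf_i\big[G_0(x)-G_0(\widehat x)+\dual{\gamma\widehat x+K^*\eta^i,x-\widehat x}\big]\ge0.
\]
By \eqref{eq:avg}, this remains true with $y^i$ in place of $\eta^i$. So every weak cluster point $\bar y$ of $y^i$ satisfies $-K^*\bar y\in\partial G(\widehat x)$. Weak lower semicontinuity gives $\mathcal F(\bar y)=0$, that is, $K\widehat x\in\partial F^*(\bar y)$. Hence $(\widehat x,\bar y)$ is a saddle point. If $\gamma=0$, the symmetric argument shows that $(\bar x,\widehat y)$ is a saddle point for every weak cluster point $\bar x$ of $x^i$.

\vskip0.2cm\noindent{\bf Uniqueness.} As in \cite{JR,BFN}, we subtract two Lyapunov functions. Let $\bar y_1,\bar y_2$ be weak cluster points of $y^i$, and put $k=\bar y_1-\bar y_2$. The saddle points $(\widehat x,\bar y_1)$ and $(\widehat x,\bar y_2)$ define the same function $\mathcal F$. Their functions $\mathcal G$ differ at $x^i$ by
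\[
l_i=\dual{K^*k,x^i-\widehat x}.
\]
The difference of their Lyapunov functions converges, and up to a constant it equals
\[
c_i-\Psi\dual{\eta^i,k},\qquad\text{where}\quad c_i=\Theta_{i-1}l_i+h_i\dual{K^*k,\zeta^i-\widehat x}.
\]
Under the additional hypothesis for $\kappa=0$, we have $K^*k=0$ and $c_i=0$. If $\kappa>0$, Lemma~\ref{lem:lyap} gives $\sum_ih_i|l_i|<\infty$. Since
\[
\lambda_{i-1}\dual{K^*k,\zeta^i-\widehat x}=l_i-(1-\lambda_{i-1})l_{i-1},
\]
we get $\lambda_i|c_i|\le Ch_i(|l_i|+|l_{i-1}|)$, which is summable. In both cases, \eqref{eq:avg} shows that $\dual{y^i,k}$ converges. Thus $\dual{\bar y_1,k}=\dual{\bar y_2,k}$ and $k=0$.

For $x^i$ only the case $\gamma=0$ remains. Let $k$ be the difference of two weak cluster points of $x^i$. The corresponding difference of Lyapunov functions is, up to a constant,
\[
-\Theta_i\dual{Kk,y^i-\widehat y}+h_0\dual{Kk,\eta^i-\widehat y}-\Phi_0\dual{\zeta^i,k}.
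\]
Either $Kk=0$, or $\kappa>0$ and Lemma~\ref{lem:lyap} gives $\sum_i|\dual{Kk,y^i-\widehat y}|<\infty$. As above, the first two terms are absolutely summable after multiplication by $\lambda_{i-1}$. So $\dual{x^i,k}$ converges and $k=0$.

Both sequences therefore converge weakly. The set of saddle points is a product set, so the limit belongs to it.\qed

\section{Concluding Remarks}\label{sec:concl}
At critical momentum, the Lyapunov function of IC-PDPS controls the gap but leaves the motion along the solution set free enough to approximate any inward vector field. Any fixed relaxation of the momentum removes this freedom and changes the weights $\Theta_i$ by a factor between $1-\kappa$ and $1$. Several questions remain.

\vskip0.2cm\noindent{\bf Structured problems.} The functions \eqref{eq:obj} are semialgebraic, but they are not polyhedral and we give no closed form for their proximal maps. The drift uses curved cones on both the primal and the dual side. We do not know whether critical IC-PDPS always converges on linear and quadratic programs.

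\vskip0.2cm\noindent{\bf Size of the exceptional set.} The open sets $\mathcal O_S$ lie far from the origin, and the simulated flow runs in the slow time $\eps\ln\Theta_i$. It would be interesting to know whether divergence can occur from almost every initial point, and what the smallest possible dimension is.

\vskip0.2cm\noindent{\bf Other accelerated splittings.} The proof rests on the drift identities \eqref{eq:drift}, the stability of the fast variables, and the identification in Lemma~\ref{lem:lock}. It is natural to look for these properties in other discretizations of \eqref{eq:ode}, including the variant of IC-PDPS that exploits strong convexity of $F^*$ instead of $G$. We have not treated those methods.

\appendix
\section{Missing Proof in Section~\ref{sec:constr}}\label{app:cell}
\begin{proof}[Proof of Lemma~\ref{lem:cell}]
At $x=(2,-3)$ and $y=(1,1)$ we have $g=6/5$, $f=1/5$ and
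\[
\nabla g=(-3/5,-4/5)=-Qy,\qquad \nabla f=(4/5,-3/5)=Px.
\]
So $w^\circ$ is an equilibrium. The Hessians there are
\[
\nabla^2g=\frac1{15}\begin{pmatrix}9&6\\6&4\end{pmatrix},\qquad
\nabla^2f=\frac{12}5\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Five times the Jacobian of \eqref{eq:cell} is therefore
\[
\begin{pmatrix}
-2&0&12&-12\\
0&-1&-12&12\\
-3&-2&-3&0\\
-2&-4/3&0&-4
\end{pmatrix},
\]
with characteristic polynomial
\[
(\mu+1)(\mu+2)(\mu+3)(\mu+4)+4(\mu-1)(\mu+6)=\mu(\mu+5)(\mu^2+5\mu+14).
\]
Because $e$ is conserved, $\nabla e(w^\circ)\ne0$ is a left null vector of the Jacobian. The eigenvalues on the tangent space of $\{e=7/5\}$ are thus the three nonzero ones, namely $-1$ and $(-5\pm\mathrm i\sqrt{31})/10$.
\end{proof}

\section{Missing Proof in Section~\ref{sec:conv}}\label{app:lyap}
\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
Write $\widetilde z^i=(\widetilde\zeta^i,\widetilde\eta^i)=z^i-\widehat u$ and
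\[
\widetilde p=p^{i+1}+\gamma\widehat x+K^*\widehat y\in\partial\mathcal G(x^{i+1}),\qquad
\widetilde q=q^{i+1}-K\widehat x\in\partial\mathcal F(y^{i+1}).
\]
Take the inner products of the second and third lines of \eqref{eq:alg} with $\widetilde\zeta^{i+1}$ and $\widetilde\eta^{i+1}$, and add them. The remaining coupling terms on the right-hand side sum to
\[
h_{i+1}\langle K\widetilde\zeta^{i+1},\widetilde\eta^{i+1}\rangle-h_i\langle K\widetilde\zeta^i,\widetilde\eta^i\rangle+h_i\dual{K(\zeta^{i+1}-\zeta^i),\eta^{i+1}-\eta^i}.
\]
With the three-point identity and $\Phi_{i+1}=\Phi_i+2\gamma h_i$, we obtain
\[
\mathcal Q_{i+1}(\widetilde z^{i+1})-\mathcal Q_i(\widetilde z^i)+\mathcal Q_i(z^{i+1}-z^i)
=-h_i\langle\widetilde p,\widetilde\zeta^{i+1}\rangle-h_{i+1}\langle\widetilde q,\widetilde\eta^{i+1}\rangle.
\]
Next, $h_i\widetilde\zeta^{i+1}=h_i(x^{i+1}-\widehat x)+(\Theta_i-h_i)(x^{i+1}-x^i)$, where $\Theta_i-h_i=\Theta_{i-1}-\kappa h_{i-1}\ge0$. Convexity gives
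\[
h_i\langle\widetilde p,\widetilde\zeta^{i+1}\rangle\ge\Theta_i\mathcal G(x^{i+1})-(\Theta_{i-1}-\kappa h_{i-1})\mathcal G(x^i)+h_i\mathcal D^G_{i+1}.
\]
In the same way,
\[
h_{i+1}\langle\widetilde q,\widetilde\eta^{i+1}\rangle\ge\Theta_{i+1}\mathcal F(y^{i+1})-(\Theta_i-\kappa h_i)\mathcal F(y^i)+h_{i+1}\mathcal D^F_{i+1}.
\]
Combining the last three displays proves the lemma.
\end{proof}

\end{document}
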